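# Sensing dictionary design for block orthogonal matching pursuit at a fixed margin: a fourth-root approximation, tight under the planted clique hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a dictionary with blocks of length $p$, we ask for the sensing dictionary with which block orthogonal matching pursuit (BOMP) recovers all signals of the largest possible block sparsity. Correct blocks are required to win the sensing step by a fixed margin. We give a polynomial-time design that is within a factor $O(p^{1/4}\log 2p)$ of every sensing dictionary whose condition number has polynomially many bits. Under the planted clique hypothesis, no polynomial-time design achieves a factor $p^{1/4-\epsilon}$, even if it need not certify its output. We also show that the best guarantee obtainable from cross block-coherence is within $O(\sqrt p)$ of optimal, even against margins exponentially small in the sparsity. This factor is attained up to a logarithm.

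**Key words:** Block-sparsity, sensing dictionary, orthogonal matching pursuit, approximation algorithm, planted clique.

## INTRODUCTION

Greedy algorithms recover a sparse vector $x$ from $y=\Phi x$ when the dictionary $\Phi$ is incoherent (Tropp, 2004), and the same is true for block-sparse vectors (Eldar et al., 2010). Schnass and Vandergheynst (2008) improved the guarantee by correlating the residual with a second matrix $\Psi$, the sensing dictionary. Huang et al. (2011) carried this idea to blocks. They proved a sufficient condition in terms of cross block-coherence and designed $\Psi$ by alternating projection. How close such a design comes to the best one was left open.

The closest results concern contrast matrices for $\ell_1$ recovery. Juditsky and Nemirovski (2011) optimize them by linear programming. Juditsky et al. (2012) treat blocks and give a block matching pursuit. Their condition is both tractable and necessary when blocks carry the $\ell_\infty$ norm. For Euclidean blocks they give a verifiable sufficient condition, and passing between the two norms costs $\sqrt p$. On the negative side, planted clique has been used to prove hardness of sparse principal component detection (Berthet and Rigollet, 2013) and of certifying restricted isometry (Koiran and Zouzias, 2014; Wang et al., 2016). Those results concern testing, rather than finding a good decoder.

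In this paper, we compare efficient designs with all sensing dictionaries, including those that satisfy none of the known sufficient conditions. The coherence guarantee loses a factor $\sqrt p$, up to a logarithm, and no more unless the margin is exponentially small (Theorems 1 and 4). At a fixed margin, a different algorithm loses only $O(p^{1/4}\log 2p)$ against sensing dictionaries of polynomial bit length (Theorem 3). The exponent $1/4$ is optimal under the planted clique hypothesis (Theorem 5).

Three ideas are borrowed. The proof of Theorem 1 uses sampling in the manner of Maurey and ends with the Kadets–Snobar extension argument (Tomczak-Jaegermann, 1989). Using columns of a matrix as test directions comes from sparse principal component analysis (Chan et al., 2016).

## BLOCK-SPARSE MODEL AND BOMP

Let $\Phi,\Psi\in\mathbb C^{d\times Np}$ have blocks $\Phi[j],\Psi[j]$ of size $d\times p$, with each $\Phi[j]$ of full column rank. Sparsity and support always refer to blocks. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_\infty=\max_j\|x[j]\|$. The letters $c,C$ denote positive constants.

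BOMP selects a block maximizing $\|\Psi^H[i]r\|$, where $r$ is the residual. Fix $\theta\in(0,1)$, and call $\gamma=1-\theta$ the *margin*. We say that $\Psi$ has **order $K$**, where $K\le N$, if every nonzero $x$ supported on a set $S$ with $|S|\le K$ satisfies

$$\max_{i\notin S}\|\Psi^H[i]\Phi x\|\le\theta\max_{j\in S}\|\Psi^H[j]\Phi x\|,\qquad \max_{j\in S}\|\Psi^H[j]\Phi x\|>0. \tag{1}$$

Suppose the residual is updated so that it is annihilated by the selected sensing blocks, as in Lee et al. (2013). Then (1) gives recovery in $K$ steps, since each step selects a new correct block. Conversely, if the first selection is always strictly correct, compactness gives (1) for some $\theta<1$.

When the matrices $\Gamma_j=\Psi^H[j]\Phi[j]$ are invertible, as they are for order at least 1, define

$$G[i,j]=\Psi^H[i]\Phi[j]\Gamma_j^{-1},\qquad \mu(\Psi)=\max_{i\ne j}\|G[i,j]\|,$$

$$\operatorname{cond}(\Psi)=\|\Phi\|\max_i\|\Psi[i]\|\max_j\|\Gamma_j^{-1}\|.$$

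Replacing $\Phi[j]$ by $\Phi[j]\Gamma_j^{-1}$ does not affect (1), so (1) is a property of $G$. The coherence condition of Huang et al. (2011), with paired atoms normalized to have inner product one, implies

$$(2K-1)\mu(\Psi)<1. \tag{2}$$

Condition (2) itself suffices for exact recovery.

Let $K_\theta(\Phi,b)$ be the largest order of any $\Psi$ with $\operatorname{cond}(\Psi)\le2^b$, or zero if there is none. For rational $\Phi$, polynomial $b$ covers all sensing dictionaries of polynomial bit length.

Suppose that $\Psi$ has order $K$, and let $|S|\le K$. Put $V_S=\{Gx:\operatorname{supp}x\subset S\}$. By (1), $G[S,S]$ is invertible, so each $y\in\mathbb C^{Np}$ agrees on $S$ with a unique $\Pi_Sy\in V_S$. Moreover,

$$\|\Pi_Sy\|_\infty=\|y[S]\|_\infty,\qquad \|(\Pi_Sy)[i]\|\le\theta\|y[S]\|_\infty\quad(i\notin S). \tag{3}$$

Write $G_j$ for the $j$-th block column of $G$, so that $\|G_j\xi\|_\infty=\|\xi\|$. For $j\notin S$, define $\Delta_{S,j}\xi=((I-\Pi_S)G_j\xi)[j]$. By (3), $\|\Delta_{S,j}-I\|\le\theta$.

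**Lemma 1:** (a) If $\Psi$ has order $K$, then $\|Gx\|_\infty\le(2/\gamma)\|x\|_\infty$ for every $K$-sparse $x$.

(b) Let $D$ be invertible and block diagonal. If $\|\Psi^H\Phi Dx-x\|_\infty\le(\theta/2)\|x\|_\infty$ for every $K$-sparse $x$, then $\Psi$ has order $K$.

**Proof:** For (a), let $y=Gx$ attain its norm at $j\in S=\operatorname{supp}x$, and put $A=S\setminus\{j\}$. Then $y[j]-(\Pi_Ay)[j]=\Delta_{A,j}x[j]$, so $\gamma\|y\|_\infty\le2\|x[j]\|$. For (b), the ratio of the two maxima in (1) is at most $(\theta/2)/(1-\theta/2)\le\theta$. ∎

## NECESSARY CONDITIONS FOR EXACT RECOVERY

### Cross block-coherence

**Theorem 1:** Let $\Psi$ have order $K\ge2\lceil\log_2(4/\gamma)\rceil$. Then some sensing dictionary $\Psi'$ for the same $\Phi$ satisfies $\mu(\Psi')\le12\sqrt p/K$.

**Proof:** Normalize $\Phi$ so that all $\Gamma_j=I$, and put $n=\lceil\log_2(4/\gamma)\rceil$. For $|A|\le n$ and $j\notin A$, let

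$$B_{A,j}=\{v\in\mathbb C^p:\ \|v+y[j]\|\le1\text{ for all }y\in V_A\text{ with }\|y\|_\infty\le1\}.$$

This set is convex and balanced, and it lies between the balls of radii $\gamma$ and 1. Let $\|\xi\|_{A,j}$ be the norm with unit ball $\Delta_{A,j}^{-1}B_{A,j}$. It is at most $(2/\gamma)\|\xi\|$, and it equals $\|\xi\|$ when $A$ is empty. We need two facts.

(i) *If $A\subset T$, $|T|<K$, $i\notin T$ and $\|\xi\|_{A,i}\le1$, then $\Delta_{T,i}\xi\in2B_{A,i}$.*

Put $w=(I-\Pi_A)G_i\xi$, so that $w[i]\in B_{A,i}$. For $y$ in the unit ball of $V_A$, the vector $w+y$ has norm at most 1 on $A\cup\{i\}$, hence everywhere. The same is then true of $\Pi_T(w+y)=\Pi_Tw+y$. Thus $(\Pi_Tw)[i]\in B_{A,i}$, and $\Delta_{T,i}\xi=w[i]-(\Pi_Tw)[i]\in 2B_{A,i}$.

(ii) *Let $A'=A\cup\{j\}\subset T$, with $j\notin A$, $|A'|\le n$ and $|T|\le K$. Let $w=Gx$, with $x$ supported on $T$. If $w$ vanishes on $A'$ and $w[i]\in B_{A',i}$ for all $i\in T\setminus A'$, then $\|x[j]\|_{A,j}\le1$.*

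By hypothesis and (3), $\|w+y'\|_\infty\le1$ for every $y'$ in the unit ball of $V_{A'}$. Given $y$ in the unit ball of $V_A$, put $y'=y-(I-\Pi_A)G_jx[j]$ and $t=\|y'[j]\|$. If $t>1$, then $\|y'\|_\infty=t$ and

$$\|w+y'\|_\infty\le\|w+y'/t\|_\infty+t-1\le t.$$

But $w+y'\in V_{T\setminus\{j\}}$, and its block $j$ has norm $t$. This contradicts (3). Hence $\|y[j]-\Delta_{A,j}x[j]\|\le1$, which proves (ii).

We next show that, for $\Phi z=0$, $|A|<n$, $j\notin A$ and $A'=A\cup\{j\}$,

$$\|z[j]\|_{A,j}\le\frac{2\sigma}{K-n},\qquad \sigma=\sum_{i\notin A'}\|z[i]\|_{A',i}. \tag{4}$$

If $\sigma=0$, then $z=0$. Otherwise draw $K-n$ independent indices $i_t\notin A'$, with probabilities $\|z[i]\|_{A',i}/\sigma$. Put $\xi_t=z[i_t]/\|z[i_t]\|_{A',i_t}$ and $T_t=A'\cup\{i_s:s\ne t\}$. Let $h_t$ be the coefficient of $G_j$ in $\Pi_{T_t}G_{i_t}\xi_t$.

Applying $\Pi_{T_t}$ to $Gz=0$ and reading off this coefficient gives $z[j]=-\sigma\,\mathbb Eh_t$. Now consider

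$$w=\sum_t(I-\Pi_{T_t})G_{i_t}\xi_t.$$

Terms with a repeated index vanish. Every other term vanishes on $T_t$ and, by (i), has its block $i_t$ in $2B_{A',i_t}$. The coefficient of $G_j$ in $w$ is $-\sum_th_t$. Fact (ii) gives $\|\sum_th_t\|_{A,j}\le2$, and taking expectations proves (4).

Define the norms

$$W_j(\xi)=\sum_{a=0}^{n-1}2^{-a}\max_{|A|\le a,\ j\notin A}\|\xi\|_{A,j}.$$

We sum (4) over the levels $a$ and use $2^{1-n}(2/\gamma)\le1$ at the last level. This gives

$$W_j(z[j])\le\frac6{K-n}\sum_{i\ne j}W_i(z[i])\le\frac{12}K\sum_{i\ne j}W_i(z[i])\qquad(\Phi z=0). \tag{5}$$

By John's theorem (Tomczak-Jaegermann, 1989), there is a Hilbert norm $|\cdot|_j\ge W_j$ with the following property. For its inner product, there are unit vectors $u_t$ and weights $c_t>0$ such that

$$|\langle \xi,u_t\rangle|\le W_j(\xi),\qquad \xi=\sum_tc_t\langle \xi,u_t\rangle u_t,\qquad\sum_tc_t=p.$$

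By Hahn–Banach, $z\mapsto\langle z[j],u_t\rangle$ extends from $\ker\Phi$ to a functional $\lambda_t$ whose modulus is bounded by the right side of (5). The map $z\mapsto z[j]-\sum_tc_t\lambda_t(z)u_t$ vanishes on $\ker\Phi$, so it equals $F_j\Phi$ for some matrix $F_j$. We have $F_j\Phi[j]=I$. For $z$ supported on one block $i\ne j$,

$$|F_j\Phi z|_j^2\le\sum_tc_t|\lambda_t(z)|^2\le p(12/K)^2|z[i]|_i^2.$$

Express $F_j$ in an orthonormal basis for $|\cdot|_j$ to obtain $\Psi'^H[j]$. ∎

Thus (2) can be met up to sparsity of order $K/\sqrt p$. To do better, we need a condition on groups of blocks.

### A convex condition

**Theorem 2:** Let $\Psi$ have order $K$. Put $\ell=\lceil\log_2 2p\rceil$, and suppose $k=\lfloor\gamma^6K/(9216\ell)\rfloor\ge1$. Then there is a $\Psi'$ with $\operatorname{cond}(\Psi')\le4\operatorname{cond}(\Psi)/\gamma$ such that, for every $i$ and every $k$-sparse $x$ with $x[i]=0$,

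$$\|\Psi'^H[i]\Phi x\|^2\le\frac1{8k}\sum_j\|\Psi'^H[j]\Phi[j]x[j]\|^2. \tag{6}$$

**Proof:** We work in the coordinates of $G$ and multiply it twice on the left.

*First multiplication.* Fix $i$. For $i\notin E$ and $|E|\le K$, let

$$\nu(E)=\max\{\|y[i]\|:y\in V_E,\ \|y\|_\infty\le1\}\le\theta.$$

Choose $E$ to maximize $\nu(E)^2-2|E|/K$. Comparison with the empty set gives $|E|\le K/2$. Let $y$ attain $\nu(E)$.

Let $U$ be disjoint from $E\cup\{i\}$, with $|U|\le K/2$. Let $w\in V_{E\cup U}$ be nonzero and vanish on $E$. By (3), both vectors $y\pm\gamma w/\|w\|_\infty$ have norm at most 1. The parallelogram identity and the choice of $E$ give

$$\gamma^2\|w[i]\|^2/\|w\|_\infty^2\le\nu(E\cup U)^2-\nu(E)^2\le2|U|/K.$$

Apply this to $w=(I-\Pi_E)Gx$, where $x$ has $s\le K/2$ nonzero blocks and $x[i]=0$. Lemma 1(a) gives $\|w\|_\infty\le4\|x\|_\infty/\gamma$.

Define block row $i$ of $G'$ by $(G'x)[i]=\Delta_{E,i}^{-1}((I-\Pi_E)Gx)[i]$. Then $G'$ has identity diagonal blocks. With $k_1=16\ell k$, every $s$-sparse $x$ with $s\le k_1$ satisfies

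$$\|G'x-x\|_\infty\le6\gamma^{-3}\sqrt{s/K}\,\|x\|_\infty\le\tfrac14\sqrt{s/k_1}\,\|x\|_\infty. \tag{7}$$

*Second multiplication.* Write $G'=I+M+R$, where $M$ keeps the $k_1$ off-diagonal blocks of largest spectral norm in each row. By (7), $\sum_j\|M[i,j]^Hu\|\le1/4$ for every unit vector $u$.

For uniformly random $u$ and any $p\times p$ matrix $B$, we have $\mathbb E\|B^Hu\|\ge\|B\|/\sqrt{2p}$. Hence $\|R[i,j]\|\le\sqrt{2p}/(4k_1)$. Also $(I+M)^{-1}$ has norm at most $4/3$ for $\|\cdot\|_\infty$. Therefore $G''=(I+M)^{-1}G'=I+(I+M)^{-1}R$ satisfies, for $s\le k_1$,

$$\|G''x-x\|_\infty\le\tfrac13\min\{\sqrt{s/k_1},\ s\sqrt{2p}/k_1\}\,\|x\|_\infty. \tag{8}$$

Sort the blocks of a $k_1$-sparse $x$ by decreasing norm, and group together the ranks in $[2^t,2^{t+1})$. If $m_t$ is the largest norm in group $t$, then $\sum_t2^tm_t^2\le2\|x\|^2$. Applying (8) to each group and then Cauchy–Schwarz gives

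$$\|G''x-x\|_\infty^2\le\frac{2\|x\|^2}{9k_1}\sum_{2^t\le k_1}\min\{1,2p2^t/k_1\}\le\frac{8\ell}{9k_1}\|x\|^2.$$

By (8), the diagonal blocks of $G''$ have least singular value at least $2/3$. For $x[i]=0$, it follows that

$$\|(G''x)[i]\|^2\le\frac{2\ell}{k_1}\sum_j\|G''[j,j]x[j]\|^2.$$

Obtain $\Psi'^H$ by applying the same two multiplications to $\Psi^H$. Then the last inequality is (6). The multiplications have norms at most $2/\gamma$ and $4/3$ for $\|\cdot\|_\infty$, and $\Psi'^H[j]\Phi[j]=G''[j,j]\Gamma_j$. This bounds $\operatorname{cond}(\Psi')$. ∎

## ALGORITHM FOR CONSTRUCTING SENSING DICTIONARY

Inequality (6) is linear in the matrices $\Psi'[i]\Psi'^H[i]$. We therefore search over Hermitian $d\times d$ matrices $Q_i\succ0$, subject to

$$x^H\Phi^HQ_i\Phi x\le\frac1{4k}\sum_jx[j]^HD_jx[j],\qquad D_j=\Phi^H[j]Q_j\Phi[j], \tag{9}$$

for all $i$ and all $k$-sparse $x$ with $x[i]=0$. This involves all supports of size $k$. The following procedure examines only polynomially many of them.

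(1) **Sensing dictionary:** Set $\Psi[i]=Q_i\Phi[i]D_i^{-1/2}$ and form $G$. Then $\Gamma_i=D_i^{1/2}$ and $\Psi[i]\Psi^H[i]\preceq Q_i$.

(2) **Test sets:** For each $i$, let $E_i$ contain the $k$ indices $j\ne i$ with largest $\|G[i,j]\|_F$. For each nonzero column $v$ of an off-diagonal block in row $i$, let $E_i(v)$ contain the $k$ indices $j\ne i$ with largest $\|G[i,j]^Hv\|$.

(3) **Cut:** If a test set $S$ of row $i$ has $\|G[i,S]\|^2>1/(4k)$, take a top right singular vector $w$ of $G[i,S]$. Return the constraint (9) for $x[j]=D_j^{-1/2}w[j]$, which is violated.

(4) **Accept:** Otherwise write $G=I+M+R$, where $M$ keeps the blocks $(i,j)$ with $j\in E_i$. Return $\widehat\Psi^H=(I+M)^{-1}\Psi^H$.

**Lemma 2:** If the procedure accepts, then $\widehat\Psi$ has order $m=\lfloor\theta^{3/2}k/(4p^{1/4})\rfloor$.

**Proof:** Assume $m\ge1$. The tests on the sets $E_i$ show that $M$ has norm at most $1/2$ for $\|\cdot\|_\infty$. They also give $\|G[i,E_i]\|_F^2\le p/(4k)$, so

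$$\|R[i,j]\|_F^2\le p/(4k^2).$$

Fix $i$ and a set $S$ of at most $m$ indices outside $E_i\cup\{i\}$. Let $B=G[i,S]$, let $\lambda=\|B\|^2>0$, and let $u$ be a top left singular vector. Since $\|B^Hu\|^2=\lambda$ and $\|B\|_F^2\le mp/(4k^2)$, some column of $B$, normalized to a unit vector $v$, satisfies

$$|u^Hv|^2\ge4k^2\lambda/(mp).$$

Split $\lambda u^Hv=\sum_{j\in S}u^HG[i,j]G[i,j]^Hv$ according to whether $j\in E_i(v)$. The indices in $E_i(v)$ contribute at most $1/(4k)$ in modulus, because that set passed its test. Every other index has $\|G[i,j]^Hv\|^2\le1/(4k^2)$. By Cauchy–Schwarz,

$$\frac{2k\lambda^{3/2}}{\sqrt{mp}}\le\frac1{4k}+\frac{\sqrt{m\lambda}}{2k}.$$

With $\eta=\sqrt{m\lambda}$, this reads

$$\frac{\eta^3}{1+2\eta}\le\frac{m^2\sqrt p}{8k^2}\le\frac{\theta^3}{128}.$$

The left side is increasing in $\eta$, so $\eta<0.23\,\theta$. Hence $\|Rx\|_\infty\le0.23\,\theta\|x\|_\infty$ for every $m$-sparse $x$. Since $(I+M)^{-1}G=I+(I+M)^{-1}R$, Lemma 1(b) applies. ∎

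**Theorem 3:** Fix a rational $\theta\in(0,1)$. There is a deterministic algorithm that takes a dictionary $\Phi$ with rational real and imaginary parts and an integer $b\ge1$, and runs in time polynomial in the input length and $b$. It returns an integer $\widehat K$ and a sensing dictionary of order $\widehat K$ such that

$$\widehat K+1\ge\frac{c\,\theta^{3/2}\gamma^6}{p^{1/4}\log_2 2p}\,K_\theta(\Phi,b), \tag{10}$$

where $c$ is an absolute constant.

**Proof:** Scale $\Phi$ so that $1/2\le\|\Phi\|\le1$. For each $k<N$, put $\sigma=\gamma2^{-b}/8$ and $\varepsilon=\sigma^2/(48k)$. Run the ellipsoid method (Grötschel et al., 1988) on the region $\varepsilon I\preceq Q_i\preceq3I$, taking cuts from the procedure above. Stop upon acceptance, or when the volume falls below that of a ball of radius $\varepsilon$. This takes polynomially many steps. Return the output of Lemma 2 for the largest accepted $k$, or $\widehat K=0$ if there is none.

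Consider the value of $k$ in Theorem 2 for $K=K_\theta(\Phi,b)$. If it is zero, (10) is trivial. Otherwise scale $\Psi'$ so that $\max_i\|\Psi'[i]\|=1$. Every $\Psi'^H[j]\Phi[j]$ then has least singular value at least $\sigma$.

The ball of radius $\varepsilon$ about $(\Psi'[i]\Psi'^H[i]+2\varepsilon I)_i$ lies in the region. By (6), its points satisfy (9) even with $3/(16k)$ in place of $1/(4k)$. No cut removes any part of this ball, so this run accepts. Lemma 2 now gives (10).

All matrices that are inverted have condition number $2^{\mathrm{poly}}$. Both the cuts and Lemma 2 have constant slack. Polynomial precision therefore suffices for the square roots, the singular vectors and the output. ∎

## LIMITS OF PERFORMANCE

Both lower bounds use one construction. For $a,\xi\in\mathbb C^p$, put $a\vee\xi=(a\otimes\xi+\xi\otimes a)/\sqrt2$. Given real vectors $a_j\in\mathbb R^p$ and unit vectors $f_j\in\mathbb R^p$, define

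$$\Phi[j]\xi=f_j\otimes(a_j\vee\xi). \tag{11}$$

The symmetry $a\vee\xi=\xi\vee a$ creates interference that no sensing dictionary can remove.

**Lemma 3:** Suppose that $1/2\le\|a_j\|\le2$, that any $K$ of the $a_j$ form a matrix of norm at most $C_1$, and that $|f_i^Tf_j|\le\beta$ for $i\ne j$. If $32C_1\beta\sqrt K\le\theta$, then $\Psi=\Phi$ has order $K$.

**Proof:** We have

$$\Phi^H[i]\Phi[j]=(f_i^Tf_j)\big((a_i^Ta_j)I+a_ja_i^T\big),$$

so $\|\Gamma_j^{-1}\|\le4$. For $K$-sparse $x$, each of the two terms contributes at most $8C_1\beta\sqrt K\|x\|_\infty$ to $\|Gx-x\|_\infty$. Apply Lemma 1(b). ∎

A *sign matrix* or *sign vector* will have $p$ rows and independent uniform entries $\pm p^{-1/2}$. We use a standard subgaussian estimate (Vershynin, 2018): on a fixed subspace of dimension at most $p$, a sign matrix has norm at most $C$ except with probability $e^{-10p}$.

### The coherence guarantee

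**Theorem 4:** Fix $\theta$. For all large $p$, there is a dictionary with $N=p^5$ blocks such that $\Psi=\Phi$ has order $\lfloor c\theta^2p/\log p\rfloor$, whereas every $\Psi$ with invertible $\Gamma_j$ has $\mu(\Psi)\ge1/\sqrt{8p}$.

**Proof:** In (11), let all $a_j$ and $f_j$ be independent sign vectors. With probability tending to one, Lemma 3 applies with $\beta=C\sqrt{\log p/p}$, by Hoeffding's inequality and a union bound over supports. Chebyshev's inequality in the Frobenius norm also gives

$$\frac1N\sum_j(f_j\otimes a_j)(f_j\otimes a_j)^T\succeq\frac I{2p^2},\qquad\frac1N\sum_ja_ja_j^T\preceq\frac{2I}p.$$

Given $\Psi$, define a linear map by $F_i(f\otimes a)=\Psi^H[i](f\otimes(a\vee a_i))$. Then $F_i(f_i\otimes\xi)=\Gamma_i\xi$ and $F_i(f_j\otimes a_j)=\Psi^H[i]\Phi[j]a_i$. Hence

$$\|\Gamma_i\|_F^2\le\|F_i\|_F^2\le\frac{2p^2}N\Big(\|\Gamma_i\|_F^2+\mu(\Psi)^2\sum_j\|\Gamma_ja_i\|^2\Big).$$

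Summing over $i$ gives $1\le2p^{-3}+4p\,\mu(\Psi)^2$. ∎

On this dictionary, (2) certifies sparsity $O(\sqrt p)$ at best. Theorem 3 certifies $\Omega(p^{3/4}/\log^2p)$.

### Computational hardness

We assume the *planted clique hypothesis* in the following form. For each fixed $\delta>0$, no randomized polynomial-time test distinguishes $G(n,1/2)$ from the same graph with a planted clique of size $\lceil n^{1/2-\delta}\rceil$, with advantage bounded away from zero for all large even $n$.

**Theorem 5:** Assume this hypothesis, and fix $\theta\in(0,1)$ and $\epsilon>0$. No randomized polynomial-time algorithm returns, for every rational $\Phi$ and with probability at least $2/3$, a sensing dictionary of some order $K'$ satisfying

$$K'+1\ge K_\theta(\Phi,\lceil\log_2N\rceil)/p^{1/4-\epsilon}.$$

The algorithm need not output $K'$. The statement holds already for $N\le p^{106}$.

**Proof:** We build a dictionary from two halves, one from the input graph and one from a fresh random graph. A good sensing dictionary will have to prefer the half without a clique. Constants below may depend on $\theta$.

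*Construction.* Put $\delta=\min(\epsilon,1/10)$ and $n=2p$. Split the vertices into two equal parts, and let $Z$ be the $p\times p$ matrix with entry $+1$ for an edge between them and $-1$ otherwise. Without a clique, its entries are independent. With a clique, it contains with high probability a $\kappa\times\kappa$ submatrix of ones, where $\kappa\ge p^{1/2-\delta}/4$.

For each set $\alpha$ of 100 rows, let $v_\alpha$ be $p^{-1/2}$ times their entrywise product. Put $L=p^6$, and index blocks by $j=(l,\alpha)$ with $l\le L$. Draw independent $p\times p$ sign matrices $O_l$ and sign vectors $f_j$, and set $a_j=O_lv_\alpha$. Formula (11) defines a dictionary $\Phi_1$.

Build $\Phi_2$ independently in the same way from a fresh $G(n,1/2)$, marking its ingredients with primes. Let $\Phi$ be the vertical stack of $\Phi_1$ and $\Phi_2$. Up to a common factor, its entries are small integers.

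Give $\Phi$ to the algorithm with the two halves in random order. For its output $\Psi$, write $\Gamma_j=\Gamma_j^{(1)}+\Gamma_j^{(2)}$ for the contributions of the two halves, and compute

$$\tau_h^2=\frac1L\sum_l\max_\alpha\|\Gamma^{(h)}_{(l,\alpha)}\|_F^2\qquad(h=1,2).$$

Declare a clique if $\tau_1<\tau_2$. Without a clique, the halves are exchangeable, so this has probability at most $1/2$. We show that with a clique it has probability at least $2/3-o(1)$.

*A good sensing dictionary exists.* We use the following theorem (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31). Sample $m$ orthonormal functions bounded by 1 at $p\ge CK\log^4m$ independent points, and scale by $p^{-1/2}$. With probability tending to one as $m\to\infty$, any $K$ of the resulting vectors form a matrix of norm at most 2.

The $v'_\alpha$ are such samples of Walsh functions. The theorem applies with $K=\lfloor p/\log^5p\rfloor$. Now

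$$[a'_j]_j=[O'_1\ \cdots\ O'_L]\,\big(I_L\otimes[v'_\alpha]_\alpha\big).$$

The subgaussian estimate and a union bound over $N^K=e^{o(p)}$ supports show that any $K$ of the $a'_j$ form a matrix of norm at most $C$.

Also, with probability tending to one, in both halves,

$$\tfrac12\le\|a_j\|\le2,\qquad|f_i^Tf_j|\le C\sqrt{\log p/p}\quad(i\ne j). \tag{12}$$

By Lemma 3, sensing with $\Phi_2$ alone has order $K$. Its condition number is $O(\sqrt N)$. A successful output therefore has order

$$K'\ge p^{3/4+\epsilon}/(2\log^5p). \tag{13}$$

*Four estimates.* Let $J$ be the family of sets $\alpha$ inside the $\kappa$ planted rows, so that $|J|\ge p^{30}$ for large $p$. Put $J_l=\{l\}\times J$, $\bar v=|J|^{-1}\sum_{\alpha\in J}v_\alpha$ and $\bar a_l=O_l\bar v$. Each planted coordinate of $\bar v$ equals $p^{-1/2}$, so $\|\bar v\|^2\ge\kappa/p$. Conditionally on the graphs, the following hold with probability tending to one.

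(a) $L^{-1}\sum_l\bar a_l\bar a_l^T\succeq\kappa I/(2p^2)$.

(b) For a fixed $\alpha_0$, $L^{-1}\sum_l\Phi[(l,\alpha_0)]\Phi^H[(l,\alpha_0)]\succeq p^{-2}I$ on the space $\mathcal H=(\mathbb C^p\otimes\mathrm{Sym}^2\mathbb C^p)^{\oplus2}$, which contains the range of $\Phi$.

(c) For every $l$, both of the tensors

$$\frac1{|J|}\sum_{j\in J_l}(pf_jf_j^T-I)\otimes a_j,\qquad\frac1{|J|}\sum_{j\in J_l}pf'_jf_j^T\otimes a'_j$$

have Frobenius norm at most $p^{-10}$.

(d) For every positive semidefinite $D$, $L^{-1}\sum_l\max_\alpha a_{(l,\alpha)}^HDa_{(l,\alpha)}\le C(\log p/p)\operatorname{tr}D$.

In (a) and (b), the summands are independent, with means $\|\bar v\|^2I/p$ and $2p^{-2}I$. The expected squared Frobenius deviations are $O(\|\bar v\|^4/L)$ and $O(p/L)$, so Chebyshev's inequality applies.

In (c), the summands are centered and uncorrelated. Each expected squared norm is $O(p^2/|J|)$, which permits a union bound over $l$.

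For (d), it suffices to treat $D=ww^T$ with $w$ a real unit vector. Each $w^Ta_j$ is subgaussian with variance parameter $1/p$, so each maximum has mean $O(\log p/p)$. By (12), we may truncate the maxima at 4. Hoeffding's inequality then bounds a deviation of $1/p$ by $e^{-cL/p^2}$. A net of mesh $1/p$ has $e^{O(p\log p)}$ points, and (d) follows.

*The planted half cannot be used.* Let $\Psi$ be any sensing dictionary of order $K'$ as in (13), and put $\tau=\tau_1+\tau_2>0$. Then

$$\frac1L\sum_l\max_\alpha\|\Gamma_{(l,\alpha)}\|_F^2\le\tau^2,\qquad\|\Gamma_j\|_F\le p^3\tau.$$

Order 1 implies $\|\Psi^H[i]\Phi[j]\|_F\le\|\Gamma_j\|_F$. By (b), $\Psi^H[i]$ has norm at most $p^4\tau$ on $\mathcal H$.

For any $z$, sort the blocks by $g_j=\|\Gamma_jz[j]\|$ and split them into consecutive groups of size $K'$. Lemma 1(a), applied to each group, gives

$$\|\Psi^H[i]\Phi z\|\le\frac2\gamma\Big(\max_jg_j+\frac1{K'}\sum_jg_j\Big). \tag{14}$$

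Fix $i$ and $l$. Take $z[j]=p(f_j^Tf_i)a_i/|J|$ for $j\in J_l$, and zero elsewhere. By (c) and the identity $\bar a_l\vee a_i=a_i\vee\bar a_l$,

$$\Phi z=(\Phi_1[i]\bar a_l,\,0)+e,\qquad e\in\mathcal H,\quad\|e\|\le Cp^{-10}.$$

Every $g_j$, including $g_i$, is at most $p^{-10}\tau$. Combining (12) with (14), we obtain

$$\|\Gamma_i^{(1)}\bar a_l\|\le\frac{C\sqrt{p\log p}}{K'|J|}\sum_{j\in J_l}\|\Gamma_ja_i\|+Cp^{-6}\tau.$$

Let $D$ be the average of $\Gamma_j^H\Gamma_j$ over $j\in\bigcup_lJ_l$, so that $\operatorname{tr}D\le\tau^2$. Squaring, averaging over $l$ and using (a) gives

$$\frac\kappa{2p^2}\|\Gamma_i^{(1)}\|_F^2\le\frac{Cp\log p}{K'^2}\,a_i^HDa_i+Cp^{-12}\tau^2.$$

Now write $i=(l,\alpha)$, maximize over $\alpha$, and average over $l$. By (d) and (13),

$$\frac{\tau_1^2}{\tau^2}\le\frac{Cp^2\log^2p}{\kappa K'^2}+Cp^{-10}\le Cp^{\delta-2\epsilon}\log^{12}p+Cp^{-10}\longrightarrow0.$$

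Thus $\tau_1<\tau_2$ for large $p$. The test has advantage at least $1/6-o(1)$, contradicting the hypothesis. ∎

## Conclusions

At a fixed margin, and against sensing dictionaries of polynomial bit length, the best exponent of $p$ achievable by a polynomial-time design is $1/4$, assuming the planted clique hypothesis. The corresponding exponent for the cross block-coherence guarantee is $1/2$.

Two restrictions should be kept in mind. The results concern uniform recovery in which every selection is correct. The fourth-root law is proved for a fixed margin. For margins that shrink exponentially with the sparsity, we prove only the square-root bound of Theorem 1, and the best exponent there remains open.
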